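# Learning When to Automate from the Backlog Alone: A Tight Regret–Memory–Backlog Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the human-AI service system of Montanari, Scarsini and Perchet, where $T$ tasks of $K$ types pass through a costly chatbot and, if unresolved, wait for a human agent. For fixed $K$, their `UCB-DPP` policy has regret $\widetilde{\mathcal O}(\sqrt T)$. It stores $4K$ counters and carries a backlog of order $\sqrt T$. We determine how far these two requirements can be reduced. On instances in general position, the best worst-case regret of a policy with $S$ memory states and average backlog $B\ge T^{\varepsilon}$ is
$$
\widetilde\Theta\left(\sqrt T\,\max\Big\{1,\frac{\sqrt T}{SB^K}\Big\}^{\frac1{2K+3}}\right).
$$
In particular, the counters can be removed altogether. A deterministic rule that sees only the time, the arriving type and the current queue lengths, and knows no parameter, attains regret $\widetilde{\mathcal O}(\sqrt T)$ with average backlog $T^{1/(2K)}$. No smaller backlog exponent is possible. The rule uses the queues themselves as its memory.

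## 1 Introduction

A platform that places a chatbot in front of a human agent has to discover which requests are worth automating. How much must it remember in order to do so, and how long must its customers wait?

We study this question in the model of Montanari, Scarsini and Perchet [1]. The chatbot resolves a task of type $k$ with probability $p_k$ per unit of cost, and the human completes such tasks at rate $\mu_k$. The types worth automating are those with the largest ratios $p_k/\mu_k$. These ratios are unknown, so one might expect linear regret from any policy that keeps no record of the past.

This expectation is wrong. The controller acts on both arrivals and departures, so it can hold the backlog vector near a chosen point without idling the human. The choice of that point can record what has been learned. A backlog of size $B$ offers about $B^K$ points, and congestion becomes a substitute for memory. We find the rate of this substitution.

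### 1.1 Motivation

When the parameters are known, dynamic programming gives an optimal policy that depends only on the time, the arriving type and the backlog. MaxWeight and Drift-Plus-Penalty (DPP) rules also need no history. The `UCB-DPP` policy of [1] gives up this simplicity in order to learn. It also leaves the chatbot off until a queue reaches order $\sqrt T$, which mean-rate stability permits but customers would notice. It is natural to ask whether either sacrifice is necessary.

### 1.2 Contributions

The first contribution is a lower bound for every policy with $S$ memory states and average backlog $B$ (Theorem 1). It holds against the optimal dynamic policy. It allows occasional very long queues, so the number of states available to the policy is not bounded by a function of $S$ and $B$.

The second contribution is a construction. Queues with unknown rates can simulate a counter machine and supply it with unbiased measurements of those same rates (Proposition 1). After a short start-up, the simulation keeps the human busy, and it varies the chatbot decision only on types whose status is undecided.

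The third contribution is the `Q-MEM` policy, which runs on this simulation and matches the lower bound up to logarithmic factors (Theorem 2). Thus regret $\widetilde{\mathcal O}(\sqrt T)$ is attainable exactly when $SB^K\gtrsim\sqrt T$, up to logarithms. With two types and no memory, the optimal regret is $\widetilde\Theta(T^{4/7}B^{-2/7})$ for $T^\varepsilon\le B\le T^{1/4}$.

### 1.3 Related Work

**Human-AI service systems.** The closest work is [1], which introduces the model and its static benchmark and proves the regret bound $\widetilde{\mathcal O}(K\sqrt T)$. It gives no lower bound on regret. Learning to defer to congested experts is studied in [2, 3], with policies that maintain estimates.

**Queueing control and DPP.** Our tracking rule is a MaxWeight rule [4, 5] centered at a target, analyzed by Hajek's drift method [6]. Kumar and Kleinberg [7] also steer resource levels using only the directions of their drifts. Qu and Varma [8] prove tradeoffs between reward and queue length in a known model. The tradeoff here has a different cause, since it disappears when memory is plentiful.

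**Learning with finite memory.** This subject goes back to Robbins, Cover and Hellman; see the survey [9]. For testing a coin of bias $n^{-c}$ from $n$ tosses, Braverman, Garg and Zamir [10] locate the transition from logarithmically to polynomially many states at $c=1/3$. We borrow their idea of a recursion that needs no stack. Our lower bound adapts the comparison of spread and second moment that Paterson, Peres, Thorup, Winkler and Zwick used for the maximum overhang problem [11, Lemmas 5.2 and 5.10], written with the potentials of Chacon and Walsh [12]. We apply it to posterior beliefs and charge rarely visited states by their probability.

**Memory in queue control.** Xu and Zhong [13] study how memory affects the capacity region when queues are observed through a noisy channel. Storing information in the environment is a known device in reinforcement learning [14]. We know of no earlier regret bound, upper or lower, for learning with the backlog as the only memory.

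## 2 The Model

**Queue dynamics.** We use the model of [1]. In slot $t\in[T]$ a task arrives, with type $X_t\in[K]$ drawn independently from $\lambda$. The controller sees $X_t$ and the backlog $Q_t\in\mathbb N^K$, where $Q_1=0$. It chooses a chatbot cost $c_t\in[0,1]$ and a queue $a_t$. The task joins queue $X_t$ with probability $1-p_{X_t}c_t$. Independently, if $Q_{t,a_t}>0$, one task leaves queue $a_t$ with probability $\mu_{a_t}$. Otherwise the slot is *idle*.

To *automate* a set $J\subseteq[K]$ means to choose $c_t=\mathbf 1\{X_t\in J\}$. The resulting load is
$$
\ell(J)=\sum_k\frac{\lambda_k(1-p_k\mathbf 1\{k\in J\})}{\mu_k}.
$$

**Memory and backlog.** A policy with $S$ memory states keeps a variable $M_t$ that takes $S$ values and has a fixed initial value. It draws $(c_t,a_t)$ from a law depending only on $(t,X_t,Q_t,M_t)$. It draws $M_{t+1}$ from a law depending on these variables, the action and the outcomes of the slot. These laws may depend on $T$, but not on $(\lambda,p,\mu)$. For $S=1$ we obtain the *Markov policies*.

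With $|Q|=\sum_kQ_k$, the *average backlog* is $T^{-1}\sum_{t\le T}\mathbb E|Q_t|$.

**Conventions.** We fix $K\ge2$, $0<\eta\le1/(8K)$ and $0<\varepsilon\le1/4$, and take $T$ large in terms of them. The letter $C$ denotes constants depending only on these three numbers. Put $h=\lceil\log^2T\rceil$. Exponents in $h^{\mathcal O(1)}$ depend only on $K$ and $\varepsilon$. A probability is *negligible* if it is at most $\exp(-h/C)$. A union of polynomially many (in $T$) negligible events is negligible.

### 2.1 Cost Objective and Regret

The cost is $C_T^\pi=\sum_tc_t+\sum_kr_kQ_{T+1,k}$, with known weights $r_k$. The regret is
$$
R_T^\pi=\mathbb EC_T^\pi-\inf_{\pi'}\mathbb EC_T^{\pi'}.
$$
Here $\pi'$ knows the parameters and has no restriction on memory or backlog.

Let $\kappa_k=p_k/\mu_k$. After the capacity shares are eliminated, the static problem of [1] is the fractional knapsack
$$
\mathrm{OPT}=\min\Big\{\sum_k\lambda_kc_k:\ \sum_k\lambda_k\kappa_kc_k\ge\ell(\emptyset)-1,\ c\in[0,1]^K\Big\}.
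$$
Let $\kappa^*$ be the largest of the $\kappa_k$ for which $F^+=\{k:\kappa_k\ge\kappa^*\}$ has load below one. Put $F^-=\{k:\kappa_k>\kappa^*\}$ and $y_k^*=1/(\kappa^*\mu_k)$. The class $\Theta_\eta$ consists of the instances satisfying, for all $k$ and $J$,
$$
\lambda_k\ge\eta,\qquad p_k,\mu_k\in[\eta,1-\eta],\qquad \ell([K])<1,\qquad |\ell(J)-1|\ge\eta,\qquad y_k^*\le r_k\le1/\eta .
$$
On this class $\ell(\emptyset)\ge\ell(F^-)>1>\ell(F^+)$, and the $y_k^*$ are the optimal dual multipliers. The conditions $\ell([K])<1$ and $r_k\ge y_k^*$ are those of [1]. Almost every instance satisfying them lies in some $\Theta_\eta$.

**Lemma 1 (Regret decomposition).** Let $I_T$ count the idle slots and let $G^\pi=\mathbb EC_T^\pi-T\cdot\mathrm{OPT}$. On $\Theta_\eta$, every policy satisfies
$$
G^\pi=\mathbb E\sum_t\Big|1-\frac{\kappa_{X_t}}{\kappa^*}\Big|\,\big|c_t-\mathbf 1\{X_t\in F^-\}\big|+\frac{\mathbb EI_T}{\kappa^*}+\sum_k(r_k-y_k^*)\mathbb EQ_{T+1,k},\tag{1}
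$$
and $G^\pi-Ch\le R_T^\pi\le G^\pi$.

**Remark.** `UCB-DPP` uses the chatbot only when $|Q_t|\ge\sqrt T/\max_kr_k$. Since $\ell(\emptyset)>1$, its stability requires a constant fraction of such slots. Its average backlog is therefore $\Omega(\sqrt T)$ throughout $\Theta_\eta$.

### 2.2 Lower Bound via Posterior Spreading

The pair $(Q_t,M_t)$ is a Markov chain. The next lemma limits what its current state can reveal about the instance.

**Lemma 2.** Let $H$ be uniform on $\{+1,-1\}$. Given $H$, let $V_1,\dots,V_T$ be a finite-valued Markov chain with $V_1$ fixed. Suppose that, for some $\delta\le1$, its kernels satisfy
$$
|P_t^+(v,v')-P_t^-(v,v')|\le\tfrac\delta2\big(P_t^+(v,v')+P_t^-(v,v')\big).
$$
Let $d_t$ be the total variation distance between the two conditional laws of $V_t$. For every set $\mathcal V$ of states and every $t\le T$,
$$
d_t^2\le\sqrt{2T|\mathcal V|\delta^3}+\delta^2\sum_{s\le T}\mathbb P(V_s\notin\mathcal V).
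$$

Define
$$
\chi=\max\Big\{1,\frac{\sqrt T}{SB^K}\Big\}^{1/(2K+3)}.
$$
For $S,B\ge1$ we have $1\le\chi\le T^{1/14}$.

**Theorem 1.** Let $S,B\ge1$. If a policy has $S$ memory states and average backlog at most $B$ throughout $\Theta_\eta$, then on some instance of $\Theta_\eta$,
$$
R_T^\pi\ge\chi\sqrt T/C .
$$

Appendix A contains the proofs for this section.

## 3 `Q-MEM` Policy

We write $\|\cdot\|$ for the maximum norm, in which all distances are measured. Let $\|e\|_\mu=(\sum_ke_k^2/\mu_k)^{1/2}$, so that $\|e\|\le\|e\|_\mu\le C\|e\|$.

**Tracking a target.** A *mode* is a pair $(F,F')$ of sets of types. It is *valid* if $\ell(F)>1>\ell(F')$. To *track* $q\in\mathbb N^K$ in this mode, form the error $e=Q_t-q$ and serve the first queue $a$ that maximizes $e_a$. Automate $F'$ if $e_a>0$, and $F$ otherwise. This rule uses no parameter.

While no queue is empty, the error follows a Markov kernel on $\mathbb Z^K$ that does not depend on $q$. Let $\nu_{F,F'}$ be the law after $h^2$ steps of this kernel, started at $0$.

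**Lemma 3 (Tracking).** There is a constant $v>0$ such that, in every valid mode, the error $e(s)$ after $s$ slots of tracking has the following properties.

(a) From any initial state, outside a negligible event, $\|e(s)\|_\mu\le(\|e(0)\|_\mu-vs)^++h$ for all $s\le T$.

(b) If $\|e(0)\|\le h$ and $\min_kq_k>2h^2$, the law of $e(h^2)$ is at negligible total variation distance from $\nu_{F,F'}$.

**Measurement of the parameters.** For each type $k$, fix another type $k'$. The table defines four one-slot experiments. Let $\xi_{k,i}$ be the change of a nonempty queue $k$ under experiment $i$, and put $x_{k,i}=\mathbb E\xi_{k,0}-\mathbb E\xi_{k,i}$.

| $i$ | automate | serve | $x_{k,i}$ |
|---|---|---|---|
| 0 | $F$ | $k'$ | $0$ |
| 1 | $F'$ | $k'$ | $\lambda_kp_k$, if $k\in F'\setminus F$ |
| 2 | $F$ | $k$ if $X_t=k$, otherwise $k'$ | $\lambda_k\mu_k$ |
| 3 | $F$ | $k$ | $\mu_k$ |

A Markov policy cannot observe $\xi_{k,i}$, because it has forgotten the previous backlog. It will obtain only a noisy comparison with a threshold.

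Let $\Gamma=\{-3h^2,\dots,3h^2-1\}$. A *read* $(k,i,\vartheta)$, with $\vartheta\in\Gamma$, returns
$$
Y=+1\ \text{ if }\ e_k+\xi_{k,i}+W_k>\vartheta,\qquad Y=-1\ \text{ otherwise}.\tag{2}
$$
The three summands are independent and drawn afresh, with $e\sim\nu_{F,F'}$. The variable $W_k$ is the maximum, over times $0,\dots,h^2$, of a random walk started at $0$. Its increments are those of a nonempty queue $k$ when $k$ is served and $F'$ is automated.

**The backlog as a machine.** A *counter machine* has a counter $z\in\mathbb N$, initially $0$, and one of at most $C$ *labels*. Each label specifies a mode. At each step the machine performs a read in its current mode, with the read determined by the step number. It then updates the counter and label as a function of their values, the step number and $Y$. The counter changes by at most one.

**Proposition 1 (Simulation).** For every counter machine and every $S\ge1$, there is a deterministic policy with $S$ memory states that spends at most $h^{10}$ slots on start-up and a fixed number of slots, at most $h^{10}$, on each step. It can be coupled with the machine so that the following holds outside a negligible event, as long as the machine has reached only valid modes.

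1. During start-up, $|Q_t|\le h^9$.
2. During a step from counter value $z$, no queue is empty and $|Q_t|\le h^9(1+z/S)^{1/K}$.
3. Each slot of a step automates one of the sets in the mode before or after that step.

**The program.** We test the signs of two families of polynomials in the $x_{k,i}$. In mode $(\emptyset,[K])$,
$$
P_J:=\prod_kx_{k,3}^2-\sum_k\big(x_{k,2}-\mathbf 1\{k\in J\}x_{k,1}x_{k,3}\big)\prod_{l\ne k}x_{l,3}^2=(1-\ell(J))\prod_k\mu_k^2 .
$$
For $k,l\in F'\setminus F$,
$$
P_{kl}:=x_{k,1}x_{l,2}-x_{l,1}x_{k,2}=\lambda_k\lambda_l\mu_k\mu_l(\kappa_k-\kappa_l).
$$
Section 4 supplies a routine $\mathrm{Test}(P,n)$ that tests whether $P>0$, at precision about $1/n$.

Let $m$ and $n_0$ be the smallest powers of two that are at least $T^\varepsilon$ and $h^{4K+3}$, respectively. Let $w$ and $L$ be the largest powers of two with
$$
w\le\frac{\sqrt T}{\chi^3},\qquad L\le\frac{\sqrt T}{\chi h^{C_1}},\tag{3}
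$$
where $C_1=C_1(K,\varepsilon)$ is a large constant. Since $\chi\le T^{1/14}$, we have $m\le w$ and $n_0\le L$. The `Q-MEM` policy is the simulation of the following machine.

> 1. Start in mode $(F,F')=(\emptyset,[K])$. Record the family $\mathcal S$ of sets $J$ for which $\mathrm{Test}(P_J,n_0)$ says yes.
> 2. For $n=n_0,2n_0,\dots,L$, perform *stage $n$*:
>    - Let $U=F'\setminus F$ be the set of *undecided* types.
>    - Run $\mathrm{Test}(P_{kl},n)$ for all $k\ne l$. Write $k\succ l$ if $k,l\in U$ and the answer is yes.
>    - Simultaneously for all $k\in U$, remove $k$ from $F'$ if $F\cup\{l:l\succ k\}\in\mathcal S$, and add $k$ to $F$ if $F'\setminus\{l:k\succ l\}\notin\mathcal S$.
> 3. Keep the final mode, with the counter at $0$.

The family $\mathcal S$, the relation $\succ$ and the mode take boundedly many values, so they fit in the label. Lemma 3 and Proposition 1 are proved in Appendix B.

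## 4 Regret Bound

**Control of the tests.** A test may take much longer than $n^2$ steps, but it needs a large counter during only about $n^2$ of them.

**Proposition 2.** For each polynomial $P$ above and each power of two $n\le T$, there is a routine $\mathrm{Test}(P,n)$ with boundedly many labels and fixed duration at most $h^{\mathcal O(1)}(n^2+n^3/w)$. It preserves the mode. Its counter starts and ends at $0$ and never exceeds $2w$. Outside a negligible event:

1. It says no if $P\le0$, and yes if $P\ge h^{4K+2}/n$.
2. Its counter exceeds $2m$ during at most $h^{\mathcal O(1)}n^2$ steps.

**Control of the undecided types.**

**Proposition 3.** Outside a negligible event, the machine always satisfies $F\subseteq F^-\subseteq F^+\subseteq F'$, so all its modes are valid. Moreover, after stage $n$, every undecided type has $|\kappa_k-\kappa^*|<n_0/n$.

**Final regret bound.**

**Theorem 2.** Let $S\ge1$ and $B\ge T^\varepsilon$. On every instance of $\Theta_\eta$, the `Q-MEM` policy has average backlog at most $B$ and
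$$
R_T^{\texttt{Q-MEM}}\le h^{\mathcal O(1)}\chi\sqrt T .
$$
It also satisfies $\mathbb E\max_{t\le T+1}|Q_t|\le h^{\mathcal O(1)}T^{1/(2K)}$, so its queues are mean-rate stable in the sense of [1].

The exponent has a simple explanation, ignoring logarithms. Resolving a gap of $1/L$ takes $L^2$ active slots. During these slots the policy can afford a backlog of $BT/L^2$, which provides $w=S(BT/L^2)^K$ states. The test then lasts $L^3/w$ slots. Setting this equal to $T$ gives $L^{2K+3}=SB^KT^{K+1}$, and the regret is $T/L$.

Appendix C gives the proofs for this section.

## 5 Conclusion, Limitations and Open Directions

Theorems 1 and 2 determine the joint price of memory and congestion up to logarithmic factors. On $\Theta_\eta$, the $\sqrt T$ regret of `UCB-DPP` can be kept with no memory and backlog $T^{1/(2K)}$. It can also be kept with $\lceil\sqrt T\rceil$ memory states and backlog $T^\varepsilon$. It is lost once $SB^K$ is polynomially smaller than $\sqrt T$.

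The construction establishes what is possible and is not meant for deployment: its logarithmic factors are very large, and we have not optimized the dependence on $K$. We exclude instances with $\ell(J)=1$ for some $J$, or with some $p_k$ or $\mu_k$ equal to one. The upper bound is not claimed to be tight up to logarithms when $B$ is subpolynomial. Finally, `Q-MEM` uses the slot number, as finite-horizon Markov policies do. The best regret of a time-homogeneous function of $(X_t,Q_t)$ remains open.

## A Lower Bound via Posterior Spreading

### A.1 Proof of Lemma 1

Service in a non-idle slot lowers $\sum_kQ_{t,k}/\mu_k$ by one in expectation. Hence
$$
\sum_k\frac{\mathbb EQ_{T+1,k}}{\mu_k}=T(\ell(\emptyset)-1)-\mathbb E\sum_t\kappa_{X_t}c_t+\mathbb EI_T .
$$
The greedy solution of the knapsack gives
$$
\mathrm{OPT}=\frac{\ell(\emptyset)-1}{\kappa^*}+\sum_{k\in F^-}\lambda_k\Big(1-\frac{\kappa_k}{\kappa^*}\Big).
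$$
Eliminating $\ell(\emptyset)-1$ yields (1), because $(c-\mathbf 1\{k\in F^-\})(1-\kappa_k/\kappa^*)\ge0$ for $c\in[0,1]$. All terms in (1) are nonnegative, so $\inf_\pi G^\pi\ge0$.

Now track $(2h,\dots,2h)$ in mode $(F^-,F^+)$. The first term of (1) vanishes. By Lemma 3(a), outside a negligible event, every queue lies in $[h,3h]$ from slot $Ch$ onward. Thus $\inf_\pi G^\pi\le Ch$. Since $R_T^\pi=G^\pi-\inf_{\pi'}G^{\pi'}$, the lemma follows. ∎

### A.2 Proof of Lemma 2

**Posteriors.** Put $Z_t=\mathbb E[H\mid V_t]$ and $Z_t'=\mathbb E[H\mid V_t,V_{t+1}]$. Then
$$
d_t=\mathbb E|Z_t|,\qquad\mathbb E[Z_t'\mid V_t]=Z_t,\qquad\mathbb E[Z_t'\mid V_{t+1}]=Z_{t+1}.
$$
Bayes' rule gives $Z_t'=(Z_t+u)/(1+uZ_t)$, where $u=(P_t^+-P_t^-)/(P_t^++P_t^-)$ is evaluated at $(V_t,V_{t+1})$. Since $|u|\le\delta/2\le1/2$, we get $|Z_t'-Z_t|\le\delta$.

**Potentials.** For a centered, finite-valued $Z\in[-1,1]$, define its potential $\phi_Z(x)=\mathbb E|Z-x|$ on $[-1,1]$. It is convex and piecewise linear, equals $1$ at both endpoints, and has integral $1+\mathbb EZ^2$.

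Pass from $Z_s$ to $Z_s'$ one state at a time. The *split* $(s,v)$ replaces $Z_s$ by $Z_s'$ on $\{V_s=v\}$. It adds to the potential a function $f\ge0$ that vanishes outside an interval of length at most $2\delta$ and has $\int f\le\delta^2\mathbb P(V_s=v)$. The passage from $Z_s'$ to $Z_{s+1}$ does not increase the potential, by Jensen's inequality.

Let $\Phi$ be the pointwise maximum of all potentials met so far. It is convex, and initially $\Phi(x)=|x|$. Only splits change it. A split replaces $\Phi$ by $\Phi+g$, where $0\le g\le f$ and $g(\pm1)=0$. Consequently
$$
d_t^2\le\mathbb EZ_t^2\le\sum_{\text{splits}}\int g .
$$

**Energy.** Since $\Phi+g$ is convex and $g\ge0$, integration by parts gives
$$
\int(\Phi')^2-\int(\Phi'+g')^2=\int(g')^2+2\int g\,d(\Phi'+g')\ge\int(g')^2 .
$$
The initial value of $\int(\Phi')^2$ is $2$, so $\sum\int(g')^2\le2$. If $x_0$ is the midpoint of the interval carrying $g$, then
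$$
\Big(\int g\Big)^2=\Big(\int(x-x_0)g'\Big)^2\le\frac23\delta^3\int(g')^2 .
$$
Thus $\sum(\int g)^2\le2\delta^3$. At most $T|\mathcal V|$ splits have $v\in\mathcal V$, and by Cauchy–Schwarz they contribute at most $\sqrt{2T|\mathcal V|\delta^3}$. For the others, use $\int g\le\delta^2\mathbb P(V_s=v)$. ∎

### A.3 Proof of Theorem 1

**Two instances.** Let $\delta=\omega\chi/\sqrt T$ and $\Delta=\delta/4\le1/8$, where $\omega=\omega(K)>0$ is small. Define two instances by
$$
\lambda_k=\frac1K,\qquad\mu_k=\mu=\frac12+\frac1{4K},\qquad r_k=3,\qquad p_1=\frac12\pm\Delta,\qquad p_k=\frac12\ \ (k\ge2).
$$
Then
$$
\ell(J)-1=\frac{2K-2|J|-1\mp4\Delta\mathbf 1\{1\in J\}}{4K\mu}.
$$
This has absolute value at least $1/(8K)$ and is negative only for $J=[K]$. Hence $\kappa^*=\min_k\kappa_k$ and $y_k^*\le8/3$, so both instances lie in $\Theta_\eta$. The set $F^-$ is $\{1\}$ under $+$ and $\{2,\dots,K\}$ under $-$.

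**The state does not separate them.** Let $V_t=(Q_t,M_t)$. Given the action, only the chatbot outcome on type 1 depends on the sign. Its probabilities are $c(\frac12\pm\Delta)$ and $1-c(\frac12\pm\Delta)$. For either outcome, the two probabilities differ by $2c\Delta$ and sum to at least $c$. Averaging over the other randomness of the slot verifies the hypothesis of Lemma 2.

If $\chi=1$, take $\mathcal V=\emptyset$ to get $d_t^2\le\omega^2$. Otherwise, let $b=\lceil\chi^2B\rceil$ and $\mathcal V=\{(Q,M):|Q|<b\}$. Then $|\mathcal V|\le S(2\chi^2B)^K$, and Markov's inequality gives $\sum_s\mathbb P(V_s\notin\mathcal V)\le TB/b$. Using $SB^K\chi^{2K+3}=\sqrt T$, we obtain
$$
d_t^2\le\sqrt{2^{K+1}\omega^3}+\omega^2 .
$$
Choose $\omega$ so that $d_t\le1/(4K)$ in both cases.

**Conclusion.** Let $G^\pm$ denote $G^\pi$ on the two instances. By (1),
$$
G^+\ge2\Delta\,\mathbb E^+\sum_t(1-c_t)\mathbf 1\{X_t=1\},\qquad G^-\ge2\Delta\,\mathbb E^-\sum_t(1-c_t)\mathbf 1\{X_t\ne1\}.
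$$
Given $V_t$, the law of $(X_t,c_t)$ is the same on both instances. Replacing $\mathbb E^-$ by $\mathbb E^+$ therefore changes the second expectation by at most $T/(4K)$.

The choice $c_k=1-1/(2K)$ for all $k$ is statically feasible under $+$. Hence $\mathbb E^+\sum_tc_t\le T(1-1/(2K))+G^+$. Adding the two bounds gives
$$
G^++G^-\ge2\Delta\Big(\frac T{4K}-G^+\Big).
$$
So $\max(G^+,G^-)\ge\Delta T/(5K)=\omega\chi\sqrt T/(20K)$. Lemma 1 turns this into a regret bound at a loss of only $Ch$. ∎

## B `Q-MEM` Policy

### B.1 Proof of Lemma 3

**Part (a).** Put $Z_s=\|e(s)\|_\mu$ and condition on $e(s)=e$. Let $J$ be the automated set, $a$ the served queue, and $\alpha_k\ge\eta^2$ the $k$-th summand of $\ell(J)$. If queue $a$ is empty, then $e_a\le0$. So in all cases
$$
\begin{aligned}
\mathbb E[Z_{s+1}^2-Z_s^2\mid e]&\le\frac2\eta+2\Big(\sum_k\alpha_ke_k-e_a\Big)\\
&=\frac2\eta-2\sum_k\alpha_k(e_a-e_k)+2e_a(\ell(J)-1)\\
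&\le\frac2\eta-2\eta^2\|e\| .
\end{aligned}
$$
The last line uses $e_a(\ell(J)-1)\le-\eta|e_a|$ and $|e_k|\le|e_a|+(e_a-e_k)$.

Since $Z_{s+1}-Z_s\le(Z_{s+1}^2-Z_s^2)/(2Z_s)$, there is a constant $v>0$ such that $Z_s$ has drift at most $-2v$ above a constant level. Its increments are bounded by $\sqrt{2/\eta}$. With $\Psi(e)=\exp(v\eta\|e\|_\mu)$, Hoeffding's lemma gives
$$
\mathbb E[\Psi(e(s+1))\mid e(s)]\le\exp(-v^2\eta)\Psi(e(s))+C.\tag{4}
$$
Iterating, $\mathbb E\Psi(e(s))\le\exp(v\eta(Z_0-vs))+C$. Markov's inequality and a union bound over $s$ prove (a).

**Part (b).** No queue empties within $h^2$ slots, so we may use the kernel on $\mathbb Z^K$, which also satisfies (4).

We apply Harris' theorem in the following form [15]. Suppose $P\Psi\le\rho\Psi+D$ with $\rho<1$. Suppose also that, for some $R>2D/(1-\rho)$, the laws $P(x,\cdot)$ with $\Psi(x)\le R$ all dominate a common measure of mass $\alpha>0$. Then
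$$
\|P^n(x,\cdot)-P^n(y,\cdot)\|_{TV}\le C'\bar\rho^{\,n}(1+\Psi(x)+\Psi(y)),
$$
where $C'$ and $\bar\rho<1$ depend only on $\rho,D,R,\alpha$.

Iterating (4) preserves the ratio $D/(1-\rho)$. So one constant $R$ serves all powers of our kernel, and $\{\Psi\le R\}$ lies in a box $[-b,b]^K$ with $b$ a constant integer. From any state, staying put has probability at least $\eta^3$, and so does increasing any one chosen coordinate by one. Hence $(b,\dots,b)$ is reached from every point of the box in exactly $2Kb$ steps with probability at least $\eta^{6Kb}$.

Apply the theorem to the $2Kb$-step kernel, with starting points $e(0)$ and $0$. The distance after $h^2$ steps is at most $\exp(Ch-h^2/C)$. ∎

### B.2 Proof of Proposition 1

Statements about trajectories below hold outside negligible events, conditionally on the past. Let $\mathbf u_k$ denote the unit vectors.

**Hops and slides.** Consider a set of targets, each carrying a mode, at pairwise distances greater than $2hd$, where $d\ge h$. A *hop of radius $d$* tracks the nearest target for $hd$ slots.

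Suppose the backlog starts within $d$ of a target in $\mathbb N^K$ with a valid mode. By Lemma 3(a), the process tracking that target stays within $Cd+h\le hd$ of it and ends within $h$ of it. So the nearest target never changes, and the hop coincides with that process.

In a *slide*, each target moves along a coordinate axis by at most $h^8$, while all targets remain more than $4h^2$ apart. We implement it by $h^7$ hops of radius $2h$. Before each hop, every target advances by $h$, or by its remaining distance if that is smaller. A backlog that starts within $h$ of a target follows it and ends within $h$ of it. A slide takes $2h^9$ slots.

Below, the targets and their modes depend only on the time and the memory. Hence these operations are admissible.

**Encoding.** Let $\gamma(0),\gamma(1),\dots$ be the discrete Peano curve. This is a self-avoiding lattice path with unit steps whose first $3^{Kn}$ points fill $\{1,\dots,3^n\}^K$ for every $n$. It is obtained by traversing the $3^K$ subcubes in serpentine order with reflected copies of the previous path. In particular $\|\gamma(u)\|\le3(1+u)^{1/K}$.

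A *tag* consists of a label, a direction in $\{0,\pm\mathbf u_1,\dots,\pm\mathbf u_K\}$, and a counter change in $\{0,\pm1\}$. Number the boundedly many tags by $\sigma=1,2,\dots$. The *sites* are the points
$$
q(g,\sigma)=h^8g+\sigma(h^7\mathbf u_1+h^4\mathbf u_2),\qquad g\in\mathbb Z^K.
$$
Each site carries the mode of its label, and $g$ is called its *block*. Distinct sites are at least $h^7$ apart.

Counter value $z$ and label $j$ are represented as follows. The memory holds $z\bmod S$. The backlog is within $h$ of a site in block $\gamma(\lfloor z/S\rfloor)$ whose tag has label $j$. For start-up, track a site representing the initial state for $h^{10}$ slots. Lemma 3(a) shows that this reaches the representation and gives claim 1.

One machine step, with read $(k,i,\vartheta)$, consists of four phases.

**Phase 1: measure.** Perform a hop of radius $h$ on the sites. Then run experiment $i$ for type $k$ for one slot, in the mode of the nearest site $q$. By Lemma 3, the resulting offset $x=Q-q$ satisfies $\|x\|\le h+1$. Up to negligible total variation error, $x_k$ has the law of $e_k+\xi_{k,i}$ in (2), whatever happened before this step.

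**Phase 2: amplify the comparison.** For each site $q$, put $q^\pm=q+(\vartheta\pm h^3)\mathbf u_k$, with the mode of $q$. For $h^4$ slots, with $q$ the nearest site, track $q^+$ if $Q_{t,k}>q_k+\vartheta$, and track $q^-$ otherwise. The nearest site cannot change in this time.

During the first $h^2$ slots, $\|Q_t-q\|\le2h^2$. Until the threshold is exceeded, coordinate $k$ of $Q_t-q^-$ is therefore positive and strictly the largest. So queue $k$ is served and $F'$ is automated. Thus the threshold is exceeded by time $h^2$ exactly when $x_k+W_k>\vartheta$, for an independent $W_k$ as in (2). Set $Y=+1$ on this event and $Y=-1$ otherwise.

We show that the choice is then final. Put $D=h^3/\sqrt{\mu_k}$.

- If the backlog starts at or below the threshold, then initially $\|Q-q^-\|_\mu\le D+Ch$. Until a crossing, it agrees with the process that always tracks $q^-$. By Lemma 3(a), that process has error norm below $D$ at all times from $h^2$ onward. A crossing requires norm above $D$. Hence, if $Y=-1$, no crossing occurs.
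- If $Y=+1$, then $\|Q-q^+\|_\mu\le D+Ch^2$ at the first time above the threshold. By Lemma 3(a), a bound of this form persists while $q^+$ is tracked. To fall back, queue $k$ must be served when its error is $1-h^3$. All errors would then be at most $1-h^3$. Since $K\ge2$, the norm would be at least $(h^3-1)\sqrt{1+1/\mu_k}$, which contradicts the bound.

By Lemma 3(a), the phase ends within $h$ of $q^Y$.

**Phase 3: write the new tag.** Together with the time and the memory, a point $q^\pm$ determines the counter, the label and the bit. It therefore determines a new tag $\sigma'$, consisting of the next label, the required change of block and the counter change. For blocks off the curve, which are never reached, set $\sigma'=\sigma$.

First slide every $q^\pm$ by $\pm h^3\mathbf u_2$. The two targets from one site remain at least $2h^3$ apart in coordinate $k$, and targets from different sites remain at least $h^7/2$ apart. Afterwards, any two targets in one block differ by at least $2h^3$ in coordinate 2.

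Next slide every target by $(\sigma'-\sigma)h^7\mathbf u_1$. Coordinate 2 keeps the targets of a block apart, and different blocks remain at least $h^8/2$ apart.

The backlog is now within $Ch^4\le h^5$ of $q(g,\sigma')$. A hop of radius $h^5$ on the sites brings it within $h$ of that site.

**Phase 4: move the counter.** For $l=1,\dots,K$ in turn, slide by $\pm h^8\mathbf u_l$ all sites whose tag has direction $\pm\mathbf u_l$, keeping the others fixed. Sites with equal tags move in parallel. Sites with different tags are at least $h^4$ apart modulo $h^8$ in each of coordinates 1 and 2, and at least one of these coordinates is not moving. So the slides are legitimate, and each preserves the set of tagged sites.

In the last slot, add the counter change in the tracked tag to the memory, modulo $S$.

**Conclusion.** The backlog and memory now represent the next machine state. The step has fixed length $\mathcal O(h^9)\le h^{10}$. Throughout it, every queue lies between $h^8/2$ and $Ch^8(1+z/S)^{1/K}$, which gives claim 2. Only the old and new modes were used, which gives claim 3.

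Conditionally on the past, $Y$ has the law (2) up to negligible error. Couple the bits step by step and take a union bound over at most $T$ steps. ∎

## C Regret Bound

### C.1 Proof of Proposition 2

All routines have fixed schedules, so loop indices are supplied by the step number and need no storage. We neglect conditional errors of negligible probability, since only polynomially many calls are made.

**Random bits.** The variable $\xi_{1,0}$ is Bernoulli with parameter in $[\eta^2,1-\eta]$. So $N=e_1+\xi_{1,0}+W_1$ has no atom heavier than $1-\eta^2$. Also $|N|\le2h^2+1$. Taking $\vartheta$ to be an integer median of $N$ or its predecessor, we find $\vartheta\in\Gamma$ with
$$
\eta^2/2\le\mathbb P(N>\vartheta)\le1-\eta^2/2 .
$$
Sweep $h$ times through $\Gamma$, reading $(1,0,\vartheta)$ twice at each threshold. Keep the first bit of the first unequal pair, as in von Neumann's procedure. This bit is fair, and failure to find a pair is negligible.

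Comparing $h$ fair bits with a binary expansion produces a coin of any prescribed probability. We can then form any prescribed mixture of routines with outputs $\pm1$. Run them in turn, and overwrite a stored output with the current one with probability equal to the current weight divided by the total weight so far. Only boundedly many labels are needed.

**A coin with mean proportional to $P$.** The sum $N$ in (2) always lies in $[-3h^2,3h^2]$. For fixed $N$, the average of $Y$ over $\vartheta\in\Gamma$ is exactly $N/(3h^2)$.

Mix uniformly, over $\vartheta\in\Gamma$, the reads $(k,0,\vartheta)$ and the negated reads $(k,i,\vartheta)$. The unknown means of $e_k$ and $W_k$ cancel, leaving a coin with mean $x_{k,i}/(6h^2)$.

Products of independent coins give monomials. Each $P$ has at most $2K+1$ monomials, with coefficients $\pm1$ and degree at most $2K$. Put $\beta=h^{-4K-1}$. Give weight $\beta(6h^2)^s$ to each signed monomial of degree $s$, and give the remaining weight, at least $1/2$, to a fair bit. The result is a coin with mean $\beta P$, tossed in $h^{\mathcal O(1)}$ steps without using the counter. Its log-odds $\Lambda$ has the sign of $P$, and $|\Lambda|\ge2\beta|P|$.

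**Amplification.** Consider a walk on $\{0,\dots,2b\}$, started at $b$ and driven by a coin with log-odds $\Lambda$. By the gambler's ruin formula, it is absorbed at $2b$ rather than $0$ with log-odds $b\Lambda$.

Its expected absorption time is at most $4b^2$ from any start. Indeed, its squared distance from the endpoint opposite to the drift grows by at least one per step in expectation. By Markov's inequality and restarting, survival for $hb^2$ steps is negligible.

Write $n=w_0w_1\cdots w_d$. If $n\le w$, take $d=0$. Otherwise take $w_0=w$, $d=\lceil1/\varepsilon\rceil$ and powers of two $w_1,\dots,w_d\le m$. This is possible because $m^d\ge T$.

We define routines of levels $i=0,\dots,d$. Level $i$ raises the counter from $0$ to $w_i$ and runs a walk absorbed at $0$ and $2w_i$. It outputs $+1$ exactly when the walk ends at $2w_i$, and then resets the counter.

- Level $0$ uses $hw_0^2$ tosses of the basic coin, ignoring those after absorption.
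- Level $i\ge1$ makes $hw_i^2$ sweeps, each consisting of rounds $b=1,\dots,2w_i-1$. If the counter differs from $b$ at the start of round $b$, the machine waits out the round. Otherwise it lowers the counter to $0$, calls level $i-1$ to obtain $Y$, and raises the counter to $b+Y$.

The value $b$ is known from the step number, so there is no stack. Apart from the working bits of the basic coin, the label holds an output bit and the level, if any, at which the machine is waiting. Raising and lowering the counter at level $i$ are padded to $2w_i$ steps.

Each sweep advances an unabsorbed walk at least once. By induction, level $d$ has log-odds $n\Lambda$. The durations satisfy $t_0\le h^{\mathcal O(1)}w_0^2$ and $t_i\le Chw_i^3(t_{i-1}+w_i)$. Since $w_i\le m\le w$ for $i\ge1$,
$$
t_d\le h^{\mathcal O(1)}(n^2+n^3/w).
$$

The counter never exceeds $2w$, and it exceeds $2m$ only inside a call of level $0$. Outside a negligible event, each call of level $i\ge1$ makes at most $hw_i^2$ calls of level $i-1$. So level $0$ is called at most $h^d(n/w_0)^2$ times, for a total of $h^{\mathcal O(1)}n^2$ steps.

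**The test.** Run level $d$ exactly $h$ times and say yes if all outputs are $+1$. If $P\le0$, this has probability at most $2^{-h}$. If $P\ge h^{4K+2}/n$, then $n\Lambda\ge2h$, and a no has probability at most $h\exp(-2h)$. ∎

### C.2 Proof of Proposition 3

Work on the event that all tests satisfy Proposition 2. In the initial mode, $|P_J|\ge\eta^{2K+1}\ge h^{4K+2}/n_0$. Hence $\mathcal S=\{J:\ell(J)<1\}$. This family is closed under supersets, contains $F^+$, and does not contain $F^-$.

In stage $n$, the relation $k\succ l$ implies $\kappa_k>\kappa_l$. Conversely, since $\eta^4h\ge1$, it holds for all undecided $k,l$ with $\kappa_k-\kappa_l\ge n_0/n$.

The claimed inclusions hold initially. Assume they hold before stage $n$, and let $k\in U$.

- If $\kappa_k\ge\kappa^*$, then $F\cup\{l:l\succ k\}\subseteq F^-$, so $k$ is not removed.
- If $\kappa_k\le\kappa^*$, then $F'\setminus\{l:k\succ l\}\supseteq F^+$, so $k$ is not added.
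- If $\kappa_k\le\kappa^*-n_0/n$, then $F\cup\{l:l\succ k\}\supseteq F^+$, so $k$ is removed.
- If $\kappa_k\ge\kappa^*+n_0/n$, then $F'\setminus\{l:k\succ l\}\subseteq F^-$, so $k$ is added.

The first two facts preserve the inclusions, and the last two give the bound on undecided types. ∎

### C.3 Proof of Theorem 2

Work on the event where Propositions 1–3 hold. Its complement is negligible. Costs and backlogs are always $\mathcal O(T)$, so the complement contributes $o(1)$ to each expectation. Until the final line, the exponents in $h^{\mathcal O(1)}$ do not depend on $C_1$.

**Duration.** By (3), $L^2+L^3/w\le3Th^{-2C_1}$. Start-up and all tests together take at most $h^{\mathcal O(1)}(L^2+L^3/w)$ slots. For large $C_1$, they finish before time $T$.

**Backlog.** The counter never exceeds $2w\le2\sqrt T$. Proposition 1 therefore gives $|Q_t|\le h^{\mathcal O(1)}T^{1/(2K)}$ at all times.

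During start-up and while the counter is at most $2m$, the backlog is at most $h^{\mathcal O(1)}T^{\varepsilon/K}\le B/3$. The remaining slots number at most $h^{\mathcal O(1)}L^2$. The definition of $\chi$ gives
$$
\frac wS\le\frac{\sqrt T}{S\chi^3}\le(\chi^2B)^K .
$$
So these slots contribute at most
$$
h^{\mathcal O(1)}\frac{L^2}T\,\chi^2B\le h^{\mathcal O(1)-2C_1}B\le\frac B3
$$
to the average backlog, for large $C_1$. The average backlog is thus at most $B$.

**Regret.** We bound the terms of (1). Idle slots occur only during start-up, so the second term is at most $Ch^{10}$. The third is at most $h^{\mathcal O(1)}T^{1/(2K)}$.

By Propositions 1 and 3, only undecided types contribute to the first term. The contribution of a slot is at most $C$ before stage $n_0$, at most $Cn_0/n$ during stage $n$, and at most $Cn_0/L$ afterwards. Summing over the dyadic values of $n$ gives
$$
h^{\mathcal O(1)}\Big(1+\sum_n\Big(n+\frac{n^2}w\Big)+\frac TL\Big)\le h^{\mathcal O(1)}\frac TL,
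$$
where we used $L^2+L^3/w\le3T$. Finally $T/L\le2h^{C_1}\chi\sqrt T$, and Lemma 1 completes the proof. ∎
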